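\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}

\title{Bounded Simplex-Structured Matrix Factorization:\\
Joint Scattering, Identifiability and Sharp Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bounded simplex-structured matrix factorization (BSSMF) writes a matrix of rank $r$ as $X=WH$, where the columns of $W$ lie in a hyperrectangle and $H$ is column stochastic. Vu Thanh, Gillis and Lecron proved that this decomposition is unique when two matrices, one for each factor, satisfy the sufficiently scattered condition (SSC). This forces at least $r-1$ entries of every column of $W$ to be saturated, that is, equal to a bound. In this paper, we replace the two SSCs by a weaker condition that couples the factors through a stress matrix. Their theorem follows as a special case, and the scatter of $H$ can now make up for a lack of scatter in $W$. For generic $W$, two saturated entries per column suffice once the scatter of $H$ passes a level computed by one linear program, and two cannot be replaced by one. For random $W$ with $s$ saturated entries per column, $2\le s=o(r)$, and enough rows, we prove a sharp threshold: the scattering parameter $p$ of $H$ at which uniqueness ceases to be guaranteed satisfies $r-p^2\sim r/(3s+1)$. No volume criterion is used, and the deterministic results also apply to nonnegative matrix factorization.
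\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{onstrained} low-rank models are used to extract features that have a meaning, such as parts of images or typical users of a recommender system. The best known of them is nonnegative matrix factorization (NMF)~\cite{lee,gillis}. Such an interpretation is only justified when the data determine the factors, in which case the model is called identifiable.

Vu Thanh, Gillis and Lecron~\cite{vgl} proposed a model for data whose entries lie in known intervals. We write $e$ and $J$ for the all-one vector and matrix, $e_k$ for the $k$th unit vector, and $\Delta^r$ for the probability simplex in $\R^r$. The norm $\|\cdot\|$ is the Euclidean or spectral norm, and $\cone(M)$ and $\conv(M)$ are the conical and convex hulls of the columns of $M$. For $a,b\in\R^m$, let $[a,b]=\{x \mid a\le x\le b\}$. We assume $a_i<b_i$ for all $i$, since a row with $a_i=b_i$ is the same in every decomposition.

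\begin{definition}[BSSMF~\cite{vgl}]
A BSSMF of size $r$ of $X\in\R^{m\times n}$ for $[a,b]$ is a pair $(W,H)\in\R^{m\times r}\times\R^{r\times n}$ such that $X=WH$, the columns of $W$ lie in $[a,b]$, and the columns of $H$ lie in $\Delta^r$. It is essentially unique if all other such pairs arise from it by permuting and rescaling the columns of $W$ and the rows of $H$.
\end{definition}

Throughout the paper, $r=\rank(X)\ge2$. An entry $W(i,k)$ is \emph{saturated} if it equals $a_i$ or $b_i$. The saturated entries correspond to the zeros of
\[
A=\begin{pmatrix}W-ae^\top\\ be^\top-W\end{pmatrix}\in\R^{2m\times r}_+ .
\]
For $p\ge1$, let $\cC_p=\{x\in\R^r_+\mid e^\top x\ge p\|x\|\}$.

\begin{definition}[SSC and $p$-SSC]
A nonnegative matrix $M$ with $r$ rows satisfies the sufficiently scattered condition (SSC) if

\noindent[SSC1] $\cC_{\sqrt{r-1}}\subseteq\cone(M)$, and

\noindent[SSC2] every orthogonal matrix $Y$ with $\cone(M)\subseteq\cone(Y)$ is a permutation matrix.

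\noindent For $1\le p\le\sqrt{r-1}$, it satisfies the $p$-SSC if $\cC_p\subseteq\cone(M)$.
\end{definition}

The $p$-SSC comes from~\cite{saha,bgs}, and is equivalent to the uniform pixel purity level of~\cite{lin}. A smaller $p$ means more scatter, and $p=1$ is separability. The result we improve is the following.

\begin{theorem}[{\cite[Theorem 3]{vgl}}]\label{th:old}
If $A^\top$ and $H$ both satisfy the SSC, then the BSSMF $(W,H)$ is essentially unique.
\end{theorem}

\paragraph{Outline and contribution of the paper}
Section~\ref{sec:motiv} discusses the limits of Theorem~\ref{th:old} and related work. Section~\ref{sec:ident} contains the deterministic results:
\begin{itemize}
\item Our main theorem (Theorem~\ref{th:main}) rests on a joint condition on $W$ and $H$. It implies Theorem~\ref{th:old} (Corollary~\ref{cor:old}), and also covers pairs in which neither factor satisfies the SSC (Example~\ref{ex:hex}).
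\item Under the joint condition, uniqueness is equivalent to a property of $W$ alone. This property holds generically with two saturated entries per column, and this count is optimal (Theorem~\ref{th:generic}).
\item When $H$ satisfies the $p$-SSC, the joint condition follows from either of two explicit inequalities (Theorems~\ref{th:lp} and~\ref{th:kappa}). The constant in the second one is optimal.
\end{itemize}
Section~\ref{sec:random} shows that, for random $W$, the joint condition locates the actual threshold of identifiability (Theorem~\ref{th:random}).

\section{Motivation of a joint condition}\label{sec:motiv}

\paragraph{Few saturated entries}
A matrix satisfying the SSC has at least $r-1$ zeros in each row~\cite[Th.~4.28]{gillis}. Hence Theorem~\ref{th:old} needs $r-1$ saturated entries in each column of $W$, however scattered $H$ is. Yet the experiments of~\cite{vgl} recover the true factors in cases where $A^\top$ fails the SSC.

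\paragraph{Known sufficient conditions}
Theorem~\ref{th:old} is derived from the theorem of Huang, Sidiropoulos and Swami~\cite{hss}, which requires the SSC for both factors of an NMF. The earlier results of~\cite{ds,laurberg} take one factor to be separable. The restricted data-based uniqueness theorem of Gillis and Rajk\'o~\cite[Theorem 6]{gr}, applied to every column, needs a separable $H$ and $r-1$ zeros per column of $W$. The recent uniqueness criterion of~\cite{wy1} reduces, for matrices, to the separability of both factors. Uniqueness can be decided exactly, but the algorithm of~\cite{wy2} has a running time whose exponent is of order $r^2$. Finally, one can drop the assumption on $W$ by selecting the solution of minimum volume~\cite{fu,lin,bgs}. This changes the model, and does not say that the decomposition itself is unique.

\paragraph{From local to global uniqueness}
Krone and Kubjas~\cite{kk} characterized the infinitesimally rigid NMFs, which are locally unique. They also showed that a locally unique NMF can be made unique by appending suitable rows and columns. To obtain sufficient conditions for global uniqueness, they proposed to look for an analogue of the stress matrices of rigidity theory~\cite{connelly}. We provide one. Our argument pairs a decomposition of the identity matrix with a bilinear form that is nonnegative on two cones. This duality has been used to certify that \emph{no} factorization exists; see~\cite[Proposition 3.5]{ramteke}, and~\cite{selby} for the underlying linear program. We use its boundary case, in which the trace is zero, to certify uniqueness.

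\section{Identifiability}\label{sec:ident}

\subsection{Nested simplices}

We use the standard nested polytope picture~\cite{vavasis,gillis}, in the coordinates given by $W$. Let
\[
\cP=\{y\in\R^r\mid e^\top y=1,\ Wy\in[a,b]\}=\{y\in\R^r\mid e^\top y=1,\ Ay\ge0\}.
\]
This set contains $\Delta^r$, and it is bounded because $\rank(W)=r$. We call $Y\in\R^{r\times r}$ \emph{admissible} if it is invertible, its columns lie in $\cP$, and $Y^{-1}H\ge0$. We always denote the columns of $Y$ by $y^1,\dots,y^r$, and the rows of $Q=Y^{-1}$ by $(q^1)^\top,\dots,(q^r)^\top$.

\begin{lemma}\label{lem:adm}
The BSSMFs of size $r$ of $X=WH$ are the pairs $(WY,Y^{-1}H)$ with $Y$ admissible. In particular, $(W,H)$ is essentially unique if and only if all admissible matrices are permutation matrices.
\end{lemma}
\begin{proof}
Since $\rank(X)=r$, every factorization of size $r$ has the form $(WY,Y^{-1}H)$ with $Y$ invertible. As $e^\top H=e^\top$ and $H$ has full row rank, the columns of $Y^{-1}H$ sum to one if and only if $e^\top Y^{-1}=e^\top$, that is, $e^\top Y=e^\top$. The other constraints then say that $Y$ is admissible. Finally, a scaled permutation matrix with unit column sums is a permutation matrix.
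\end{proof}

\begin{definition}[Maximality]
The matrix $W$ is maximal if every invertible $Y$ with columns in $\cP$ and $Y^{-1}\ge0$ is a permutation matrix.
\end{definition}

In words, no larger simplex with $r$ vertices fits between $\conv(W)$ and $[a,b]$. Every $Y$ as in this definition is admissible, so maximality is \emph{necessary} for uniqueness, whatever $H$ is.

\subsection{The jointly scattered condition (JSC)}

\begin{definition}[Stress]
A stress of $W$ is a matrix $L\in\R^{r\times r}$ with zero diagonal whose rows are nonnegative combinations of the rows of $A$.
\end{definition}

Since $A\ge0$, the $k$th row of a stress only uses rows of $A$ that vanish in position $k$. For $y\in\cP$, the number $(Ly)_k$ is therefore a weighted sum of the distances from $Wy$ to the bounds saturated by $W(:,k)$. In particular, $Ly\ge0$.

\begin{definition}[Jointly scattered condition]
The pair $(W,H)$ satisfies the JSC if there is a stress $L$ of $W$ such that

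\noindent[JSC1] $Ly\in\cone(H)$ for all $y\in\cP$, and

\noindent[JSC2] for all $y\in\cP$ and all $j$, there is $t>0$ with $Ly+te_j\in\cone(H)$.
\end{definition}

Given JSC1, the second condition holds as soon as $L\cP$ avoids those facets of $\cone(H)$ that do not lie in a coordinate hyperplane. We can now state our main result.

\begin{theorem}\label{th:main}
Let $(W,H)$ be a BSSMF of size $r=\rank(WH)$, and let $L$ be a stress of $W$ satisfying JSC1.
\begin{enumerate}
\item[(a)] Every BSSMF $(WY,Y^{-1}H)$ of $WH$ satisfies
\begin{equation}\label{eq:contact}
(q^k)^\top Ly^k=0\quad\text{for all }k .
\end{equation}
\item[(b)] If $L$ also satisfies JSC2, then every such BSSMF has $Y^{-1}\ge0$. Consequently, $(W,H)$ is essentially unique if and only if $W$ is maximal.
\end{enumerate}
\end{theorem}
\begin{proof}
Since $QH\ge0$, the form $x\mapsto(q^k)^\top x$ is nonnegative on $\cone(H)$. By JSC1, the numbers $(q^k)^\top Ly^k$ are thus nonnegative. Their sum is $\tr(Y^{-1}LY)=\tr(L)=0$, which proves (a).

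Fix $k$ and $j$. By JSC2, there is $t>0$ with $Ly^k+te_j\in\cone(H)$. Using~\eqref{eq:contact},
\[
0\le(q^k)^\top(Ly^k+te_j)=t\,Q(k,j).
\]
Hence $Q\ge0$. The admissible matrices are therefore exactly those considered in the definition of maximality, and Lemma~\ref{lem:adm} gives (b).
\end{proof}

Theorem~\ref{th:old} corresponds to the particular stress $L=J-I$. For $y\in\cP$, we then have
\begin{equation}\label{eq:JI}
Ly=e-y,\qquad e^\top Ly=r-1,\qquad\|Ly\|^2=r-2+\|y\|^2 .
\end{equation}

\begin{corollary}\label{cor:old}
If $A^\top$ and $H$ satisfy SSC1, and at least one of them satisfies SSC2, then $(W,H)$ is essentially unique.
\end{corollary}
\begin{proof}
The cone $\cC=\cC_{\sqrt{r-1}}$ contains every $e-e_k$, so $L=J-I$ is a stress. Its dual cone is $\cC^*=\{z\mid e^\top z\ge\|z\|\}$~\cite{hss}. SSC1 for $A^\top$ gives $\cP\subseteq\cC^*$, that is, $\|y\|\le1$ on $\cP$. By~\eqref{eq:JI}, $L\cP\subseteq\cC\subseteq\cone(H)$, which is JSC1.

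Let $Y$ be admissible. Then~\eqref{eq:contact} reads $e^\top q^k=(q^k)^\top y^k=1$. SSC1 for $H$ gives $q^k\in\cC^*$, so $\|q^k\|\le1$. Equality holds in the Cauchy--Schwarz inequality for $q^k$ and $y^k$, so $q^k=y^k$ and $Y$ is orthogonal. The identities $H=Y(QH)$ and $A^\top=Y(AY)^\top$ show that $\cone(Y)$ contains both $\cone(H)$ and $\cone(A^\top)$. SSC2 for either matrix makes $Y$ a permutation matrix.
\end{proof}

Unlike the SSC, the JSC is preserved when $\cone(H)$ is replaced by $D\cone(H)$ for a positive diagonal matrix $D$: it suffices to replace $L$ by $DL$.

\begin{example}[SSC vs.\ JSC]\label{ex:hex}
For $\omega\in(0,1)$, let $B_\omega\in\R^{3\times6}$ have as columns the permutations of $(\omega,1,0)$. This matrix satisfies the SSC if and only if $\omega<1/2$; see~\cite{laurberg,hss}. The facet normals of $\cone(B_\omega)$ are the unit vectors and the permutations of $(1,1,-\omega)$.

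Take $W=B_\omega^\top$, $H=B_\tau/(1+\tau)$ with $\tau\in(0,1)$, and $[a,b]=[0,2]^6$. The upper bounds are redundant, and the vertices of $\cP$ are the unit vectors and the columns of
\[
Y=\frac{J-(1+\omega)I}{2-\omega},\qquad\text{for which}\qquad Y^{-1}=\frac{J-(2-\omega)I}{1+\omega}.
\]
Since the unit vectors are vertices of $\cP$, $W$ is maximal (see Section~\ref{sec:max}). Up to scaling and permutation, the stress $J-I$ maps the vertices of $\cP$ to $(0,1,1)$ and $(1-\omega,1-\omega,2)$. If $\omega+\tau<1$, these vectors have positive inner products with all permutations of $(1,1,-\tau)$, so the JSC holds. If $\omega+\tau\ge1$, then $Y^{-1}H\ge0$ and uniqueness fails.

Theorem~\ref{th:main} thus covers the whole identifiable region $\omega+\tau<1$, while Theorem~\ref{th:old} covers $\max(\omega,\tau)<1/2$. Now take $\omega>1/2$ and $\tau<1-\omega$, multiply the last row of $H$ by some $\delta\in(0,\tau)$, and renormalize the columns. The JSC, and hence uniqueness, still holds. However $(0,1,1)^\top\notin\cone(H)$, so neither $A^\top$ nor $H$ satisfies the SSC.
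\end{example}

Replacing $\cP$ by $\Delta^r$ in JSC1 gives a necessary condition, which we will use to prove sharpness. The proof is a first-order argument of the kind used in~\cite[Section 3]{kk}.

\begin{lemma}\label{lem:nec}
If $(W,H)$ is essentially unique, then $W$ has a nonzero stress whose columns lie in $\cone(H)$.
\end{lemma}
\begin{proof}
Delete the zero rows of $A$, which changes neither $\cP$ nor the stresses. Consider the following system in $N\in\R^{r\times r}$:
\[
(AN)(i,k)>0\ \text{ whenever }A(i,k)=0,\qquad (NH)(k,j)<0\ \text{ whenever }H(k,j)=0 .
\]
Suppose it has a solution. For small $t>0$, the matrix $Y=I+tN$ satisfies $AY>0$ and $Y^{-1}H=H-tNH+O(t^2)>0$ entrywise. This remains true after scaling the columns of $Y$ to sum to one. All nearby matrices with unit column sums are then admissible, which contradicts uniqueness.

By Gordan's theorem of the alternative, there are therefore $\Lambda\ge0$ and $M\ge0$, not both zero and supported on the zeros of $A$ and of $H$ respectively, such that $A^\top\Lambda=MH^\top$. Then $L=\Lambda^\top A=HM^\top$ is a stress with columns in $\cone(H)$. It is nonzero because $A$ has no zero row and $H$ has no zero column.
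\end{proof}

\subsection{Maximality: two saturated entries per column}\label{sec:max}

Let $Y$ have columns in $\cP$, and let $Q=Y^{-1}\ge0$. Then $Q$ is column stochastic, and $e_k=\sum_iQ(i,k)y^i$ is a convex combination of points of $\cP$. Hence $W$ is maximal if all unit vectors are vertices of $\cP$. This is the argument of~\cite[Theorem 6]{gr}, and it needs $r-1$ saturated entries per column. Without this assumption, the same convex combination still gives
\begin{equation}\label{eq:face}
\alpha\in\cone(A^\top),\quad \alpha_k=0,\quad Q(i,k)>0\qquad\Longrightarrow\qquad\alpha^\top y^i=0,
\end{equation}
because $\alpha^\top y\ge0$ on $\cP$. This is enough for a dimension count.

\begin{theorem}\label{th:generic}
Choose $2r$ distinct rows of $W$, and assign two of them to each column $k$. In the rows assigned to $k$, fix the $k$th entry at its lower or upper bound. For Lebesgue almost every value of the other entries of these $2r$ rows, $W$ is maximal, whatever its remaining rows are. For every $r\ge3$, the analogous statement with one row per column is false.
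\end{theorem}
\begin{proof}
Let $\alpha^{k,1},\alpha^{k,2}\in\R^r$ be the two rows of $A$ that correspond to the bounds fixed in column $k$. Their $k$th entries vanish, so the tuple $\alpha=(\alpha^{k,l})_{k,l}$ lies in a linear space $E$ of dimension $2r(r-1)$. Its coordinates in $E$ are the free entries of the chosen rows, up to signs and translations.

Suppose that $W$ is not maximal, as witnessed by $Y$ and $Q=Y^{-1}\ge0$. Let $T_k$ be the support of $Q(:,k)$, and let $d=\sum_k(|T_k|-1)$. Since $Q$ is column stochastic, invertible and not a permutation matrix, $d\ge1$. By~\eqref{eq:face} and $YQ=I$,
\[
\alpha^{k,l}=\sum_{i\notin T_k}c_{k,l,i}\,q^i,\qquad\text{where }c_{k,l,i}=(\alpha^{k,l})^\top y^i .
\]
Fix the sets $T_k$, and view the right-hand side as a polynomial map of $(Q,c)$. Here $Q$ ranges over the matrices with unit column sums whose $k$th column is supported in $T_k$ for each $k$, which form an affine space of dimension $d$. The vector $c$ is arbitrary and has
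\[
2\sum_k(r-|T_k|)=2r(r-1)-2d
\]
entries. The map takes its values in $E$, because $Q(i,k)=0$ for $i\notin T_k$. Its domain has dimension $2r(r-1)-d<\dim E$, so its image is a null set. There are finitely many choices of the sets $T_k$, and the union of the corresponding images does not depend on the remaining rows of $W$. This proves the first claim.

For the second claim, let $m=r\ge3$ and $[a,b]=[0,r]^r$. Let $W$ be any matrix with zero diagonal close enough to $J-I$. Put $Y=W^{-1}D$, where the diagonal matrix $D$ makes the columns of $Y$ sum to one. Then $D$ is close to $(r-1)I$, so the columns of $WY=D$ lie in $[a,b]$. Moreover, $Y^{-1}=D^{-1}W$ is nonnegative and is not a permutation matrix. Maximality thus fails on an open set.
\end{proof}

\subsection{Explicit trade-offs between the factors}

Since $Ly\ge0$ on $\cP$, and strict inequalities survive small perturbations, the JSC holds whenever $H$ satisfies the $p$-SSC and some stress satisfies
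\begin{equation}\label{eq:suff}
e^\top Ly>p\,\|Ly\|\quad\text{for all }y\in\cP .
\end{equation}
We give two ways to ensure~\eqref{eq:suff}.

\paragraph{A linear program}
The first one exploits the fact that BSSMF has bounds on both sides. Let $S_k$ be the set of indices $i$ for which $W(i,k)$ is saturated. Assuming that no $S_k$ is empty, define
\[
\nu(W)=\min_{y\in\cP}\ \sum_{k=1}^r\ \max_{i\in S_k}\frac{|(Wy)_i-W(i,k)|}{b_i-a_i}.
\]
This is the value of a linear program with $2r$ variables.

\begin{theorem}\label{th:lp}
If $H$ satisfies the $p$-SSC with $p^2<\nu(W)$, then $(W,H)$ is essentially unique if and only if $W$ is maximal. In particular, it is essentially unique if $W$ has two saturated entries per column and is generic, in the sense of Theorem~\ref{th:generic}.
\end{theorem}
\begin{proof}
For $i\in S_k$ and $y\in\cP$, the quotient in the definition of $\nu(W)$ lies in $[0,1]$ and equals $\beta_{i,k}^\top y$. Here $\beta_{i,k}^\top$ is the row of $A$ for the bound saturated by $W(i,k)$, divided by $b_i-a_i$. Let $\mathcal L$ be the polytope of stresses whose $k$th row is a convex combination of the $\beta_{i,k}^\top$, $i\in S_k$. By the minimax theorem,
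\[
\nu(W)=\min_{y\in\cP}\max_{L\in\mathcal L}e^\top Ly=\max_{L\in\mathcal L}\min_{y\in\cP}e^\top Ly .
\]
Let $L$ attain the last maximum, and let $x=Ly$ with $y\in\cP$. Since $0\le x\le e$, we have $\|x\|^2\le e^\top x$. Since $e^\top x\ge\nu(W)>p^2$, we get $(e^\top x)^2>p^2e^\top x\ge p^2\|x\|^2$. This is~\eqref{eq:suff}, and Theorems~\ref{th:main} and~\ref{th:generic} apply.
\end{proof}

For the random matrices of Section~\ref{sec:random}, $\nu(W)$ is at least about $r/2$, even with only two saturated entries per column; see Remark~\ref{rem:nu}.

\paragraph{Distance to the SSC}
The second one uses $\kappa(W)=\max_{y\in\cP}\|y\|\ge1$. By duality, $A^\top$ satisfies SSC1 exactly when $\kappa(W)=1$. We keep from SSC1 only the requirement that $J-I$ be a stress, which can be tested by linear programming.

\begin{theorem}\label{th:kappa}
Let $J-I$ be a stress of $W$, let $H$ satisfy the $p$-SSC, and suppose that
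\begin{equation}\label{eq:trade}
p^2\left(r-2+\kappa(W)^2\right)<(r-1)^2 .
\end{equation}
Then $(W,H)$ is essentially unique if and only if $W$ is maximal. Maximality is automatic when $\kappa(W)^2\le2$.

Conversely, let $1<p\le\sqrt{r-1}$ and $\kappa_0\ge1$ satisfy $p^2(r-2+\kappa_0^2)>(r-1)^2$. Then there is a BSSMF that is not essentially unique, although $W$ is maximal, $J-I$ is a stress, $\kappa(W)\le\kappa_0$, and $H$ satisfies the $p$-SSC.
\end{theorem}
\begin{proof}
By~\eqref{eq:JI}, inequality~\eqref{eq:trade} implies~\eqref{eq:suff}, so Theorem~\ref{th:main} gives the first claim.

Let $\kappa(W)^2\le2$, and let $Y$ have columns in $\cP$ with $Q\ge0$. Applying~\eqref{eq:face} to $\alpha=e-e_k$ gives $Y(k,i)=1$ whenever $Q(i,k)>0$. If row $i$ of $Q$ had two positive entries, then $y^i$ would have two entries equal to $1$ and the others would sum to $-1$. This would give $\|y^i\|^2>2$. Each row of $Q$ thus has a single positive entry, and $Q$ is a permutation matrix.

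For the converse, choose $p'\in(1,p)$ with $p'^2(r-2+\kappa_0^2)\ge(r-1)^2$. Define $t\in(1,r-1)$ by $t^2=(r-1)(r/p'^2-1)$, and let
\[
Y=\frac{1+t}{r}J-tI,\qquad\text{so that}\qquad Y^{-1}=\frac1t\left(\frac{1+t}{r}J-I\right).
\]
The columns of $Y$ sum to one, and their squared norm is
\[
\frac{1+(r-1)t^2}{r}=\frac{(r-1)^2}{p'^2}-(r-2)\le\kappa_0^2 .
\]
Let $\cP_0=\conv([I,Y])$, and write the pointed cone it generates as $\{y\mid Wy\ge0\}$. Scale the rows of $W$ so that $Wy\le e$ on $\cP_0$. Then $\rank(W)=r$, and $\cP=\cP_0$ for the bounds $[0,1]^m$. In particular, $\kappa(W)\le\kappa_0$. All entries of $Y$ are smaller than $1$, so $e_k$ is the unique maximizer of the $k$th coordinate on $\cP$. Hence every $e_k$ is a vertex of $\cP$, and $W$ is maximal. Also $(e-e_k)^\top y\ge0$ on $\cP$, so $J-I$ is a stress by Farkas' lemma.

In the hyperplane $e^\top x=1$, the sets $\{\|x\|\le1/p\}$ and $\{\|x\|\le1/p'\}$ are concentric balls with different radii. Take a polytope nested between them, intersect it with $\Delta^r$, and let the columns of $H$ be the vertices of the result. Then
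\begin{equation}\label{eq:between}
\cC_p\subseteq\cone(H)\subseteq\cC_{p'} .
\end{equation}
Each column $x$ of $H$ satisfies $\|x-e/r\|^2\le1/p'^2-1/r=t^2/(r(r-1))$. Therefore $x_k-1/r=(e_k-e/r)^\top(x-e/r)\le t/r$ for all $k$, which means that $Y^{-1}x\ge0$. So $Y$ is admissible, and it is not a permutation matrix.
\end{proof}

Theorem~\ref{th:old} sits at the endpoint $\kappa(W)=1$, $p^2=r-1$ of the curve that bounds the region~\eqref{eq:trade}.

\begin{remark}[NMF]
Let $X\ge0$ have no zero column, and scale its columns to sum to one. After the same normalization of $W$, its exact NMFs of size $r=\rank(X)$ are its BSSMFs for $[0,1]^m$. The uniqueness results of this section therefore apply to NMF, where they extend~\cite[Theorem 4]{hss}.
\end{remark}

\section{Sharp thresholds on synthetic data}\label{sec:random}

We now show that the JSC is asymptotically exact in a natural random model. Let $[a,b]=[0,1]^m$. Among the rows of $W$, fix $r$ disjoint blocks of $s$ rows. In each row of the $k$th block, fix the $k$th entry at $0$ or $1$. Draw all other entries of $W$ independently and uniformly in $[0,1]$. Almost surely, each column has exactly $s$ saturated entries, so Theorem~\ref{th:old} does not apply when $s<r-1$. Below, ``with high probability'' means with probability tending to one as $r\to\infty$.

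\begin{theorem}\label{th:random}
For every $\eps\in(0,1)$, there is a constant $C_\eps$ with the following property. Let $2\le s=o(r)$ and $m\ge(s+C_\eps)r$, and define $p_-<p_+$ by
\[
\frac{r}{p_-^2}=1+\frac{1+\eps}{3s},\qquad\frac{r}{p_+^2}=1+\frac{1-\eps}{3s}.
\]
With high probability, $\rank(W)=r$ and the following hold simultaneously for all column stochastic matrices $H$ of rank $r$.
\begin{enumerate}
\item[(a)] If $\cC_{p_-}\subseteq\cone(H)$, then $(W,H)$ is essentially unique.
\item[(b)] If $\cone(H)\subseteq\cC_{p_+}$, then $(W,H)$ is not essentially unique.
\end{enumerate}
\end{theorem}

By the construction leading to~\eqref{eq:between}, for every $p\in(p_+,\sqrt{r-1}]$ some matrix with the $p$-SSC falls under (b). The $p$-SSC thus guarantees uniqueness up to the threshold $r-p^2\sim r/(3s+1)$, and not beyond. With two saturated entries per column, the threshold is $p^2\sim6r/7$, whereas SSC1 corresponds to $p^2=r-1$.

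Besides the Berry--Esseen theorem, the proof uses two standard facts.

\noindent[F1]~\cite[Theorem 4.6.1]{vershynin} Let $B\in\R^{N\times d}$ have independent entries with mean zero, variance one and subgaussian norm at most $K$. For $t\ge0$, with probability at least $1-2\exp(-t^2)$, all unit vectors $z$ satisfy $\big|\|Bz\|-\sqrt N\big|\le C(\sqrt d+t)$, where $C$ depends only on $K$.

\noindent[F2]~\cite{behw} There is an absolute constant $C$ such that the following holds for every distribution on $\R^r$ and all $\delta,\beta\in(0,1)$. With probability at least $1-\beta$, a sample of at least $C\delta^{-1}(r\log(2/\delta)+\log(2/\beta))$ independent points meets every half-space of probability at least $\delta$.

\subsection{The outer polytope}

Let $\mathcal B_1$ and $\mathcal B_2$ be the unit balls of the $\ell_1$ and $\ell_2$ norms in $\R^r$. The next proof splits a vector into its large and small entries, as in Montgomery-Smith's estimates for Rademacher sums~\cite{ms}.

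\begin{lemma}\label{lem:outer}
For every $\eta\in(0,1)$, there is $C(\eta)\ge1$ such that, if $m\ge(s+C(\eta))r$, then $\cP\subseteq\mathcal B_1+\eta\mathcal B_2$ with probability at least $1-2^{-r}$.
\end{lemma}
\begin{proof}
Let $u$ be uniform in $[-1,1]^r$. We claim that there is $\delta>0$, depending only on $\eta$, such that
\begin{equation}\label{eq:tail}
\Pr(u^\top y>1)\ge\delta\quad\text{for all }y\notin\mathcal B_1+\eta\mathcal B_2 .
\end{equation}
Let $N$ be an integer, chosen below in terms of $\eta$. Write $y=y'+y''$, where $y'$ keeps the $\min(N,r)$ entries of $y$ with the largest absolute values. The variables $u^\top y'$ and $u^\top y''$ are independent and symmetric. It thus suffices to show that one of them exceeds $1$ with probability at least $2\delta$.

Suppose first that $\|y'\|_1>1+\eta/2$. With probability at least $(\eta/6)^N$, we have $u_j\operatorname{sign}(y_j)>2/(2+\eta)$ for all $j$ in the support of $y'$. In that event, $u^\top y'>1$.

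Suppose now that $\|y'\|_1\le1+\eta/2$. Then $y'\in\mathcal B_1+\frac\eta2\mathcal B_2$, so $\|y''\|>\eta/2$. Moreover, $\|y''\|_\infty\le2/N$. The variable $u^\top y''$ has variance $\|y''\|^2/3$. With $\Phi$ the standard normal distribution function and $C$ an absolute constant, the Berry--Esseen theorem gives
\[
\Pr(u^\top y''>1)\ge1-\Phi\!\left(\frac{\sqrt3}{\|y''\|}\right)-C\frac{\|y''\|_\infty}{\|y''\|}\ge1-\Phi\!\left(\frac{2\sqrt3}{\eta}\right)-\frac{4C}{N\eta}.
\]
Choosing $N$ so that the right-hand side is positive proves~\eqref{eq:tail}.

For each of the $m-sr$ rows outside the blocks, $u^\top=2W(i,:)-e^\top$ is uniform in $[-1,1]^r$ and satisfies $u^\top y\le1$ on $\cP$. Apply [F2] with $\beta=2^{-r}$. With probability at least $1-2^{-r}$, every $y\notin\mathcal B_1+\eta\mathcal B_2$ violates one of these inequalities.
\end{proof}

\subsection{Proof of the threshold}

\begin{proof}[Proof of Theorem~\ref{th:random}]
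Let $\Pi=I-J/r$ and $\sigma=\sqrt{r/(3s)}$. Then $\sigma\to\infty$ and $\sigma\le\sqrt r$. For $x\ge0$ with mean $\bar x=e^\top x/r$, we have $\|x\|^2=r\bar x^2+\|\Pi x\|^2$. Hence
\begin{equation}\label{eq:center}
e^\top x\ge p_\mp\|x\|\iff\|\Pi x\|^2\le(1\pm\eps)\,\sigma^2\bar x^2 ,
\end{equation}
and the same equivalence holds with strict inequalities.

\emph{Step 1: the stresses.}
Let $V_k\in\R^{s\times r}$ be the $k$th block of $2W-J$, with the sign of each row chosen so that $V_k(:,k)=e$. The other entries of the $V_k$ are independent and uniform in $[-1,1]$. Almost surely, the rows of $A$ that vanish in position $k$ are exactly the rows of $(J-V_k)/2$. The stresses are therefore the matrices
\begin{equation}\label{eq:stress}
L(k,:)=\lambda_k^\top(J-V_k),\qquad\lambda_k\in\R^s_+,\quad k=1,\dots,r .
\end{equation}
Let $V\in\R^{sr\times r}$ stack the $V_k$, and let $G\in\R^{r\times r}$ have rows $e^\top V_k/s$.

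\emph{Step 2: concentration.}
We claim that there is an absolute constant $C_1$ such that, with high probability,
\begin{align}
&\|G\|\le C_1\sigma,\qquad\max_j\|Ge_j\|\le(1+o(1))\sigma,\qquad\max_j|e^\top Ge_j|=o(r),\label{eq:G}\\
&\|V\|\le C_1\sqrt{sr},\qquad\min_k\min_{\|z\|=1}\|\Pi V_k^\top z\|\ge(1-o(1))\sqrt{r/3}.\label{eq:V}
\end{align}
Replace the $sr$ fixed entries of $V$ by new independent uniform variables, and denote the resulting matrices by $\tilde V$, $\tilde V_k$ and $\tilde G$. Then $\|V_k-\tilde V_k\|\le\|V-\tilde V\|\le2\sqrt s$, and $G-\tilde G$ is diagonal with entries in $[0,2]$. Apply [F1] with $t=2\sqrt{\log r}$ to the following $4r+2$ matrices, vectors and scalars:
\[
\sqrt{3s}\,\tilde G,\quad\sqrt{3s}\,\tilde Ge_j,\quad\sqrt{3s/r}\;e^\top\tilde Ge_j,\quad\sqrt3\,\tilde V,\quad\sqrt3\,\tilde V_k^\top,\quad\sqrt{3/r}\;\tilde V_ke .
\]
In each of them, the entries are independent normalized sums of uniform variables, so $K$ is an absolute constant. The total failure probability is $O(r^{-3})$. The first four families give~\eqref{eq:G} and the bound on $\|V\|$. The last two give, for all unit vectors $z$,
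\[
\|\Pi V_k^\top z\|\ge\|\tilde V_k^\top z\|-\frac{\|\tilde V_ke\|}{\sqrt r}-2\sqrt s\ge\sqrt{r/3}-O\big(\sqrt s+\sqrt{\log r}\big).
\]
Since $s=o(r)$, this proves~\eqref{eq:V}.

Fix $\eta\in(0,1)$ such that $1+C_1\eta<\sqrt{1+\eps}\,(1-C_1\eta)$, and let $C_\eps=C(\eta)$ from Lemma~\ref{lem:outer}. At least $r$ rows lie outside the blocks, so $\rank(W)=r$ almost surely. Since $s\ge2$, $W$ is almost surely maximal by Theorem~\ref{th:generic}.

\emph{Step 3: proof of (a).}
Take $\lambda_k=e/s$ in~\eqref{eq:stress}, that is, $L=J-G$. Let $y\in\cP$ and $x=Ly=e-Gy$. By Lemma~\ref{lem:outer}, $y\in\mathcal B_1+\eta\mathcal B_2$. Hence~\eqref{eq:G} gives, uniformly in $y$,
\begin{align*}
\|\Pi x\|&\le\|Gy\|\le\max_j\|Ge_j\|+\eta\|G\|\le(1+C_1\eta+o(1))\,\sigma,\\
\bar x&\ge1-\frac1r\max_j|e^\top Ge_j|-\frac{\eta\|G\|}{\sqrt r}\ge1-C_1\eta-o(1).
\end{align*}
By the choice of $\eta$, we have $\|\Pi x\|^2<(1+\eps)\sigma^2\bar x^2$ for large $r$. By~\eqref{eq:center}, condition~\eqref{eq:suff} holds with $p=p_-$. Theorem~\ref{th:main} then gives (a).

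\emph{Step 4: proof of (b).}
By Lemma~\ref{lem:nec}, it suffices to show that no nonzero stress has all its columns in $\cC_{p_+}$. Suppose that $L$ is such a stress. Write it as in~\eqref{eq:stress}, and stack the $\lambda_k$ into $\lambda\in\R^{sr}\setminus\{0\}$. Summing~\eqref{eq:center} over the columns of $L$ gives
\[
\|\Pi L\|_F^2\le\frac{1-\eps}{3sr}\,\|L^\top e\|^2 .
\]
We have $L^\top e=(e^\top\lambda)e-V^\top\lambda$. By the Cauchy--Schwarz inequality and~\eqref{eq:V}, $\|L^\top e\|\le(r\sqrt s+C_1\sqrt{sr})\|\lambda\|$. Therefore
\begin{equation}\label{eq:upper}
\|\Pi L\|_F^2\le(1-\eps+o(1))\,\frac r3\,\|\lambda\|^2 .
\end{equation}
On the other hand, the $k$th row of $L\Pi$ is $-\lambda_k^\top V_k\Pi$, and $\Pi L^\top e=-\Pi V^\top\lambda$. Using~\eqref{eq:V} again,
\[
\|\Pi L\|_F^2\ge\|\Pi L\Pi\|_F^2=\sum_k\|\Pi V_k^\top\lambda_k\|^2-\frac{\|\Pi V^\top\lambda\|^2}{r}\ge\left((1-o(1))\frac r3-C_1^2s\right)\|\lambda\|^2 .
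\]
Since $s=o(r)$, this contradicts~\eqref{eq:upper} for large $r$.
\end{proof}

\begin{remark}\label{rem:nu}
The stress $(J-G)/2$ belongs to the polytope $\mathcal L$ in the proof of Theorem~\ref{th:lp}. Since $C_1\eta<\eps/2$, the bound on $\bar x$ in Step 3 gives $\nu(W)\ge(1-\eps)r/2$ with high probability. In this model, the linear program thus loses at most a factor $2/(1-\eps)$ in $p^2$.
\end{remark}

\subsection{Saturated entries at random positions}

In the synthetic experiment of~\cite{vgl}, the positions of the saturated entries are random. To model this, let the entries of $W$ be independent. Each one equals $0$ with probability $\theta/2$, equals $1$ with probability $\theta/2$, and is uniform in $[0,1]$ otherwise. A column has $m\theta$ saturated entries on average. By Markov's inequality, Theorem~\ref{th:old} can only apply with high probability if $m\theta\ge(1-o(1))r$. When $H$ has the $p$-SSC with $p^2\le(1-\eps)r$, the right value is $\log r$.

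\begin{corollary}\label{cor:log}
Fix $\eps\in(0,1)$, and assume $r\theta\to0$. With high probability:
\begin{enumerate}
\item[(a)] If $m\theta\ge(1+\eps)\log r$, then $(W,H)$ is essentially unique for every column stochastic $H$ that satisfies the $p$-SSC with $p^2\le(1-\eps)r$.
\item[(b)] If $m\theta\le(1-\eps)\log r$, then there is no $H$ with $\rank(WH)=r$ for which $(W,H)$ is essentially unique.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) Fix an integer $s\ge2$ with $1+1/(2s)\le1/(1-\eps)$. The number of rows whose only saturated entry lies in column $k$ is binomial. For large $r$, its mean is $\mu=m\theta(1-\theta)^{r-1}\ge(1+\eps/2)\log r$. By Chernoff's bound, this number is smaller than $s$ with probability at most $\exp(s-\mu)(\mu/s)^s=o(1/r)$. Hence, with high probability, every column has $s$ such rows. The expected number of rows containing a saturated entry is at most $mr\theta=o(m)$, and $m/r\to\infty$. So, with high probability, at least $C_{1/2}\,r$ rows contain none.

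Condition on the positions and values of the saturated entries. The rows just found then form a matrix distributed as in Theorem~\ref{th:random}. We apply that theorem with $1/2$ in place of $\eps$, for which $p_-^2=r/(1+1/(2s))\ge p^2$. The other rows of $W$ only shrink $\cP$, so they create no admissible matrix.

(b) For large $r$, a given column has no saturated entry with probability $(1-\theta)^m\ge r^{-1+\eps/2}$. The columns are independent, so with high probability some column $k$ has none. For $j\ne k$ and small $t>0$, the matrix $Y=I+t(e_k-e_j)e_k^\top$ then has columns in $\cP$ and a nonnegative inverse. Hence $W$ is not maximal.
\end{proof}

\section{Conclusion}

We have shown that the identifiability of BSSMF does not require each factor to be sufficiently scattered on its own. Under the JSC, uniqueness is equivalent to the maximality of $W$. When $H$ is scattered enough, this lowers the number of saturated entries needed in each column of a generic $W$ from $r-1$ to two. For random $W$, it gives the asymptotically exact trade-off between that number and the scatter of $H$.

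We do not claim that the JSC is necessary in general. Open questions include:
\begin{itemize}
\item the thresholds for $s=1$ and for $s$ proportional to $r$,
\item the removal of the assumption $r\theta\to0$ in Corollary~\ref{cor:log}, and
\item versions of Theorem~\ref{th:main} for noisy or incomplete data.
\end{itemize}

\end{document}
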